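# A Short Proof of the Convergence Rate of DPO over Unembeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandran, Nalli, Gorantla, Deshpande and Louis showed that gradient descent on the Direct Preference Optimization (DPO) loss converges linearly when only the unembedding matrix is trained. Their rate is set by the condition number of the prompt embeddings and the Laplacian spectrum of the comparison graphs. The loss is constant along many directions, and most of their argument goes into removing these directions to reach a Polyak–Łojasiewicz (PL) inequality.

We give a proof in which the flat directions never appear. It compares each gradient with the next, shows that their norms contract, and sums the resulting decreases in the loss. It uses no PL inequality, no projection or decomposition of the parameters, and no prior knowledge of a minimizer. It recovers the full theorem with a sharp contraction factor, and it shows that the unembeddings themselves converge.

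## 1 Introduction

DPO [Rafailov et al., 2023] fits a language model to pairwise preferences by minimizing a logistic loss of its implicit reward differences. If the hidden embeddings are frozen and only the output layer is trained, these differences are affine in the parameters. The loss is then convex but not strongly convex. It is unchanged when the same vector is added to every unembedding, or when an unembedding moves orthogonally to all the prompts.

**Convergence Analysis of DPO** Vojnovic et al. [2020] expressed the rate of gradient descent for the Bradley–Terry model through the Laplacian of the comparison graph. For DPO, Nika et al. [2024] treated log-linear policies by a PL inequality. Shi et al. [2025] treated tabular softmax policies by applying the mean value theorem to the reward errors. For the unembedding parameterization, the main theorem of Chandran et al. [2025, Theorem 3.3] concerns connected comparison graphs and implicit rewards bounded by $\rho$. In the notation of Section 2, it says that gradient descent reaches error $\epsilon$ after

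$$T=O\left(\kappa(\mathbf X)^2\,\frac{\lambda_{mn}}{\lambda_{m+1}}\,\frac{d^2}{c_\rho}\,\log\frac1\epsilon\right)\tag{1}$$

iterations. The initial loss gap is suppressed inside the logarithm.

### 1.1 Our Contributions

1. **A short proof of the convergence rate** Theorem 3.2 implies (1). Its entire proof is Appendix A, which uses only calculus and the spectral theorem.
2. **Sharper constants** The earlier proof doubles the reward bound when it recenters the parameters, and so obtains the curvature constant $c_{2\rho}$. We keep $c_\rho$. We also gain a factor of two in the exponent, and the resulting rate is attained.
3. **Convergence of the parameters** The same proof shows that the unembeddings converge linearly to a global minimizer (Section 4).

**Comparison with Related Work** Chandran et al. first prove strong convexity on a restricted subspace. They then split an arbitrary parameter matrix into three pieces and track the reward bounds through this splitting. Finally they check that the loss and its gradient are invariant, compare minimizers over two domains, and transfer a PL inequality from one domain to the other.

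The shortest alternative we know in the literature is the theory of strongly convex functions composed with linear maps [Karimi et al., 2016; Necoara et al., 2019], localized to bounded rewards. That route identifies the optimal set, projects the iterate onto it, and applies Hoffman's bound to obtain a PL or quasi-strong convexity inequality. One can also restrict the logistic loss to a subspace spanned by the data, as Ji and Telgarsky [2018] do, place a minimizer there, and invoke the theory of strongly convex functions.

Each of these routes needs a spectral estimate like our Lemma 3.1 to produce the constants in (1). Each also needs a further argument, because the displacement from an iterate to a minimizer can have a component in the flat directions. This raises the question:

*Does the rate follow from the curvature along the steps that gradient descent actually takes?*

It does. A gradient has no flat component, so the spectral estimate applies to it directly and the further argument can be dropped.

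The tools we use are not new. The Laplacian computation in Lemma 3.1 is that of Vojnovic et al. and Chandran et al., and we reprove it. Writing a difference of gradients through an averaged Hessian is classical; see Polyak [1987, Section 1.4]. It is also standard that the gradients of a linear model lie in the span of its features. Our contribution is to show that these facts and a telescoping sum give the whole theorem.

## 2 Preliminaries

**Notation** We use the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ on matrices. The standard basis of $\mathbb R^n$ is $\mathbf u_1,\dots,\mathbf u_n$, and $\mathbf 1$ is the all-ones vector. There are $n\ge2$ responses and $m$ prompts. The prompt embeddings $\mathbf x_v$ are the columns of a nonzero matrix $\mathbf X\in\mathbb R^{d\times m}$. Its largest and smallest nonzero singular values are $\sigma_{\max}$ and $\sigma^+_{\min}$, and $\kappa(\mathbf X)=\sigma_{\max}/\sigma^+_{\min}$. We make no assumption on its rank.

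**Direct Preference Optimization** The policy with unembedding matrix $\mathbf W\in\mathbb R^{n\times d}$ has logits $\mathbf W\mathbf x_v$, and the reference policy has matrix $\mathbf W^{\rm ref}$. Let $d_{v,i,j}\geq0$ be the weight with which response $i$ is preferred to response $j$ on prompt $v$. Fix $\beta>0$. For each triple $k=(v,i,j)$ with $d_k>0$, define its feature matrix and its *margin* by

$$\mathbf A_k=\beta(\mathbf u_i-\mathbf u_j)\mathbf x_v^\top,\qquad z_k(\mathbf W)=\langle\mathbf A_k,\mathbf W-\mathbf W^{\rm ref}\rangle .$$

The DPO loss is

$$\mathcal L(\mathbf W)=\sum_k d_k\,\ell(z_k(\mathbf W)),\qquad \ell(z)=\log(1+e^{-z}).\tag{2}$$

**Bounded rewards** Chandran et al. take $\mathbf X\in[-\theta,\theta]^{d\times m}$ and work in

$$\mathcal W_\rho=\{\mathbf W:\ \beta\|(\mathbf W-\mathbf W^{\rm ref})\mathbf x\|_\infty\le\rho\ \text{ for all }\mathbf x\in[-\theta,\theta]^d\},$$

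where $\rho>0$. A margin is a difference of two implicit rewards. Hence $\mathcal W_\rho$ lies in the convex set

$$\mathcal M_\rho=\{\mathbf W:\ |z_k(\mathbf W)|\le2\rho\ \text{ for all }k\},$$

and we work in this larger set. Since $\ell''(z)=(e^{z/2}+e^{-z/2})^{-2}$,

$$0<\ell''\le\tfrac14\ \text{ on }\mathbb R,\qquad \ell''\ge c_\rho:=(e^\rho+e^{-\rho})^{-2}\ \text{ on }[-2\rho,2\rho].\tag{3}$$

**Comparison graphs** The graph $G_v$ on the responses has edge weights $d_{v,i,j}+d_{v,j,i}$. Its Laplacian satisfies

$$\mathbf r^\top\mathbf L_v\mathbf r=\sum_{i,j}d_{v,i,j}(r_i-r_j)^2 .$$

Let $\lambda_1\le\dots\le\lambda_{mn}$ be the eigenvalues of $\mathbf L^{(\rm all)}=\operatorname{diag}(\mathbf L_1,\dots,\mathbf L_m)$. Throughout, **every $G_v$ is connected**. The kernel of each $\mathbf L_v$ is then spanned by $\mathbf 1$. So $\lambda_{m+1}$ is the smallest nonzero eigenvalue of $\mathbf L^{(\rm all)}$, and

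$$\lambda_{m+1}\|\mathbf r\|^2\le\mathbf r^\top\mathbf L_v\mathbf r\le\lambda_{mn}\|\mathbf r\|^2\qquad\text{whenever }\mathbf r\perp\mathbf 1.\tag{4}$$

## 3 Convergence Rate of Gradient Descent for DPO

Put

$$\gamma=c_\rho\,\beta^2(\sigma^+_{\min})^2\lambda_{m+1},\qquad \mu=\tfrac14\beta^2\sigma_{\max}^2\lambda_{mn},$$

so that $0<\gamma\le\mu$. Fix a step size $0<\eta\le1/\mu$ and let $q=1-\eta\gamma\in[0,1)$. Gradient descent is the iteration

$$\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta\,\mathbf g_t,\qquad \mathbf g_t=\nabla\mathcal L(\mathbf W^{(t)}).$$

We write $\mathcal L_t=\mathcal L(\mathbf W^{(t)})$. The results of this section are proved in Appendices A and B.

### 3.1 Curvature of the DPO Loss Along Its Gradients

Every feature matrix $\mathbf A_k$ belongs to the subspace

$$\mathcal S=\{\mathbf V\in\mathbb R^{n\times d}:\ \mathbf 1^\top\mathbf V=0,\ \text{ each row of }\mathbf V\text{ lies in }\operatorname{span}(\mathbf x_1^\top,\dots,\mathbf x_m^\top)\}.$$

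The first condition lets us apply (4), and the second lets us use $\sigma_{\min}^+$.

**Lemma 3.1.** *The loss $\mathcal L$ is convex. For every $\mathbf W$, both $\nabla\mathcal L(\mathbf W)$ and the image of $\nabla^2\mathcal L(\mathbf W)$ lie in $\mathcal S$. For $\mathbf V\in\mathcal S$,*

$$\gamma\|\mathbf V\|^2\le\langle\mathbf V,\nabla^2\mathcal L(\mathbf W)\mathbf V\rangle\le\mu\|\mathbf V\|^2,$$

*where the upper bound holds for all $\mathbf W$ and the lower bound holds for $\mathbf W\in\mathcal M_\rho$.*

### 3.2 The Convergence Theorem

A step of gradient descent multiplies the gradient by $\mathbf I-\eta\mathbf H$, where $\mathbf H$ is an average of Hessians. By Lemma 3.1, this shrinks its norm by a factor $q$. The loss gap equals $\eta$ times the sum of the remaining squared gradient norms, up to a factor of two. This gives the main result.

**Theorem 3.2.** *Suppose that the iterates lie in $\mathcal W_\rho$, or more generally in $\mathcal M_\rho$. Then they converge to a global minimizer $\mathbf W^{(\infty)}$ of $\mathcal L$. With $\mathcal L^\star=\min\mathcal L$,*

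$$\mathcal L_T-\mathcal L^\star\le2\,(1-\eta\gamma)^{2T}\,(\mathcal L_0-\mathcal L^\star)\qquad\text{for all }T\ge0.\tag{5}$$

*In particular, $\mathcal L_T-\mathcal L^\star\le\epsilon$ as soon as*

$$T\ \ge\ \frac1{\eta\mu}\cdot\frac{\kappa(\mathbf X)^2}{8c_\rho}\cdot\frac{\lambda_{mn}}{\lambda_{m+1}}\cdot\log\frac{2(\mathcal L_0-\mathcal L^\star)}{\epsilon}.\tag{6}$$

Chandran et al. state the smoothness constant as $d^2\mu$. The corresponding step size $\eta=1/(d^2\mu)$ turns (6) into (1). Their appendix derives the constant $\mu$, and with $\eta=1/\mu$ the factor $d^2$ disappears. Since $\mathcal W_\rho$ is closed, a run inside it has its limit there. In that case $\mathcal L^\star$ is also the minimum over $\mathcal W_\rho$, which is the benchmark they use.

The base $(1-\eta\gamma)^2$ in (5) cannot be lowered in general. Appendix B.3 gives an example.

### 3.3 Runs That Leave the Bounded Region

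The proof of Chandran et al. also assumes that the iterates have bounded rewards (see their Lemma B.2). To bound the loss at time $T$, it uses this assumption only before time $T$. The same is true here.

**Corollary 3.3.** *Let $T\ge1$ and $\mathbf W^{(0)},\dots,\mathbf W^{(T-1)}\in\mathcal M_\rho$. Then for every $\mathbf U\in\mathcal M_\rho$,*

$$\mathcal L_T-\mathcal L(\mathbf U)\le\min\{1,2q^{2T}\}\,\big(\mathcal L_0-\mathcal L(\mathbf U)\big).$$

In particular, $\mathbf U$ may be a minimizer over $\mathcal W_\rho$ that is not a global minimizer. The assumption on the iterates can also be dropped entirely, at the price of a constant factor and an initial phase whose length does not depend on $\epsilon$.

**Corollary 3.4.** *Let $\mathbf W^{(0)}$ be arbitrary and let $\mathbf U\in\mathcal M_\rho$. There is a $T_0$ such that, for all $\epsilon\in(0,1]$,*

$$\mathcal L_T-\mathcal L(\mathbf U)\le\epsilon\qquad\text{whenever }\ T\ge T_0+\frac{e}{2\eta\gamma}\log\frac1\epsilon .$$

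## 4 Convergence of the Unembeddings and Rewards

Since the proof bounds the length of every step, it also controls the parameters. The following is proved in Appendix C.

**Corollary 4.1.** *Under the hypothesis of Theorem 3.2,*

$$\|\mathbf W^{(T)}-\mathbf W^{(\infty)}\|\le q^T\|\mathbf g_0\|/\gamma .$$

*For any embedding $\mathbf x\in\mathbb R^d$ and any two responses, the implicit reward difference at time $T$ is within $\sqrt2\,\beta\|\mathbf x\|\,q^T\|\mathbf g_0\|/\gamma$ of its limit.*

## 5 Conclusion

The linear rate of DPO over unembeddings follows from one spectral estimate and one identity between consecutive gradients. The flat directions of the loss need no separate treatment, because gradient descent never moves along them.

**Limitations and future work.** Like the theorem it reproves, our result concerns pairwise data and training of the last layer only. We do not bound the initial phase $T_0$ in Corollary 3.4. It would be interesting to find its optimal dependence on the comparison graphs.

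## A Proof of the Linear Rate

### A.1 Proof of Lemma 3.1

Differentiating (2) gives

$$\nabla\mathcal L(\mathbf W)=\sum_kd_k\,\ell'(z_k)\,\mathbf A_k,\qquad \nabla^2\mathcal L(\mathbf W)\mathbf V=\sum_kd_k\,\ell''(z_k)\,\langle\mathbf A_k,\mathbf V\rangle\,\mathbf A_k .$$

Both lie in $\mathcal S$, because every $\mathbf A_k$ does. Let

$$Q(\mathbf V)=\sum_kd_k\langle\mathbf A_k,\mathbf V\rangle^2=\beta^2\sum_v(\mathbf V\mathbf x_v)^\top\mathbf L_v(\mathbf V\mathbf x_v).$$

By (3), the form $\langle\mathbf V,\nabla^2\mathcal L(\mathbf W)\mathbf V\rangle$ always lies between $0$ and $Q(\mathbf V)/4$, so $\mathcal L$ is convex. When $\mathbf W\in\mathcal M_\rho$, the form is at least $c_\rho Q(\mathbf V)$.

Now let $\mathbf V\in\mathcal S$. Each $\mathbf V\mathbf x_v$ is orthogonal to $\mathbf 1$, so (4) gives

$$\beta^2\lambda_{m+1}\|\mathbf V\mathbf X\|^2\le Q(\mathbf V)\le\beta^2\lambda_{mn}\|\mathbf V\mathbf X\|^2 .$$

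The rows of $\mathbf V$ lie in the span of the prompt embeddings, so $\sigma^+_{\min}\|\mathbf V\|\le\|\mathbf V\mathbf X\|\le\sigma_{\max}\|\mathbf V\|$. Combining these inequalities gives the constants $\gamma$ and $\mu$. $\square$

### A.2 Proof of Theorem 3.2

**The gradients contract.** By the fundamental theorem of calculus,

$$\mathbf g_{t+1}=(\mathbf I-\eta\mathbf H_t)\,\mathbf g_t,\qquad \mathbf H_t=\int_0^1\nabla^2\mathcal L(\mathbf W^{(t)}-s\eta\,\mathbf g_t)\,ds .$$

The segment from $\mathbf W^{(t)}$ to $\mathbf W^{(t+1)}$ lies in the convex set $\mathcal M_\rho$. By Lemma 3.1, $\mathbf H_t$ restricts to a symmetric operator on $\mathcal S$ with eigenvalues in $[\gamma,\mu]$. The eigenvalues of $\mathbf I-\eta\mathbf H_t$ on $\mathcal S$ therefore lie in $[0,q]$. Since $\mathbf g_t\in\mathcal S$,

$$\|\mathbf g_{t+1}\|\le q\,\|\mathbf g_t\|.\tag{7}$$

The step lengths are thus summable, and the iterates converge to a point $\mathbf W^{(\infty)}$ with zero gradient. By convexity, this point is a global minimizer.

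**The loss telescopes.** By Taylor's theorem, for some $\boldsymbol\Xi_t$ on the same segment,

$$\mathcal L_t-\mathcal L_{t+1}=\eta\|\mathbf g_t\|^2-\tfrac{\eta^2}2\langle\mathbf g_t,\nabla^2\mathcal L(\boldsymbol\Xi_t)\,\mathbf g_t\rangle .$$

The last inner product lies in $[0,\mu\|\mathbf g_t\|^2]$, and $\eta\mu\le1$. Hence

$$\tfrac\eta2\|\mathbf g_t\|^2\le\mathcal L_t-\mathcal L_{t+1}\le\eta\|\mathbf g_t\|^2.\tag{8}$$

Since $\mathcal L_t\to\mathcal L^\star$, summing (8) and using (7) gives

$$\mathcal L_T-\mathcal L^\star\ \le\ \eta\sum_{t\ge0}\|\mathbf g_{T+t}\|^2\ \le\ q^{2T}\,\eta\sum_{t\ge0}\|\mathbf g_t\|^2\ \le\ 2q^{2T}(\mathcal L_0-\mathcal L^\star).$$

This is (5). The count (6) follows from $q^{2T}\le e^{-2\eta\gamma T}$ and $\mu/\gamma=\kappa(\mathbf X)^2\lambda_{mn}/(4c_\rho\lambda_{m+1})$. $\square$

## B Relaxed Hypotheses and Sharpness

Inequality (8) uses only convexity and the upper bound of Lemma 3.1. It therefore holds along every run, and the loss never increases.

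### B.1 Proof of Corollary 3.3

Let $\tilde\ell$ be the $C^2$ function that equals $\ell$ on $[-2\rho,2\rho]$ and satisfies $\tilde\ell''=\max\{\ell'',c_\rho\}$ on $\mathbb R$. Define $\tilde{\mathcal L}$ by (2) with $\tilde\ell$ in place of $\ell$. Then $\tilde{\mathcal L}\ge\mathcal L$, and the two losses have the same values and gradients on $\mathcal M_\rho$. Their gradient descent runs from $\mathbf W^{(0)}$ therefore agree up to and including $\mathbf W^{(T)}$.

Since $c_\rho\le\tilde\ell''\le\frac14$ everywhere, Appendix A applies to $\tilde{\mathcal L}$ with the whole space in place of $\mathcal M_\rho$. Put $\tau=\min\{1,2q^{2T}\}$. By (5) and monotonicity of the loss,

$$\mathcal L_T\le\tilde{\mathcal L}(\mathbf W^{(T)})\le\tau\,\tilde{\mathcal L}(\mathbf W^{(0)})+(1-\tau)\min\tilde{\mathcal L}\le\tau\,\mathcal L_0+(1-\tau)\,\mathcal L(\mathbf U).\qquad\square$$

### B.2 Proof of Corollary 3.4

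We use the standard argument that the distance to $\mathbf U$ does not increase. The extended version of Vojnovic et al. [2020] invokes it for the same purpose.

If $\mathcal L_t\le\mathcal L(\mathbf U)$ for some $t$, take $T_0=t$. Otherwise $\mathcal L_t>\mathcal L(\mathbf U)$ for all $t$. By convexity and (8),

$$\|\mathbf W^{(t+1)}-\mathbf U\|^2-\|\mathbf W^{(t)}-\mathbf U\|^2=2\eta\langle\mathbf g_t,\mathbf U-\mathbf W^{(t)}\rangle+\eta^2\|\mathbf g_t\|^2\le2\eta\big(\mathcal L(\mathbf U)-\mathcal L_{t+1}\big)<0 .$$

So the iterates are bounded. Also $\mathbf g_t\to0$, by (8) and $\mathcal L\ge0$. Every accumulation point is thus a global minimizer with loss at least $\mathcal L(\mathbf U)$, which makes $\mathbf U$ a global minimizer too.

All global minimizers have the same margins. Otherwise, strict convexity of $\ell$ would give the midpoint of two of them a smaller loss. Hence $z_k(\mathbf W^{(t)})\to z_k(\mathbf U)$ for every $k$.

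Choose $T_0$ so that $\mathcal L_{T_0}-\mathcal L(\mathbf U)\le\frac12$ and $\mathbf W^{(t)}\in\mathcal M_{\rho+1/2}$ for all $t\ge T_0$. Since $c_{\rho+1/2}\ge c_\rho/e$, Theorem 3.2 applied from time $T_0$ gives

$$\mathcal L_T-\mathcal L(\mathbf U)\le\exp\big(-2\eta\gamma(T-T_0)/e\big)\qquad\text{for }T\ge T_0.\qquad\square$$

### B.3 Sharpness of the Contraction Factor

Let $\sigma(z)=1/(1+e^{-z})$. Take $n=m=d=2$ and $\mathbf X=\operatorname{diag}(1,1/\kappa)$ with $\kappa\ge1$. For both prompts, set $d_{v,1,2}=1-d_{v,2,1}=\sigma(2\rho)$. Then $\mu=\beta^2/2$ and $\gamma/\mu=4c_\rho/\kappa^2$.

Start at $\mathbf W^{\rm ref}$ with $\eta=1/\mu$. The margin $z=z_{(v,1,2)}$ evolves by

$$z\mapsto z-4\|\mathbf x_v\|^2\big(\sigma(z)-\sigma(2\rho)\big).$$

This map is strictly increasing, fixes $2\rho$, and moves every smaller point upward. Both margins therefore increase from $0$ to $2\rho$ without reaching it, and the run stays in $\mathcal M_\rho$.

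For $v=2$, the ratio of consecutive errors $2\rho-z$ tends to $1-4c_\rho/\kappa^2=q$. By (3), the loss gap is at least $\frac{c_\rho}2(2\rho-z)^2$. Together with (5), this gives $(\mathcal L_T-\mathcal L^\star)^{1/T}\to q^2$.

## C Proof of Corollary 4.1

By (7),

$$\|\mathbf W^{(T)}-\mathbf W^{(\infty)}\|\le\eta\sum_{t\ge T}q^t\|\mathbf g_0\|=q^T\|\mathbf g_0\|/\gamma .$$

The reward difference between responses $i\ne j$ at $\mathbf x$ is $\langle\beta(\mathbf u_i-\mathbf u_j)\mathbf x^\top,\mathbf W-\mathbf W^{\rm ref}\rangle$. Since $\|\beta(\mathbf u_i-\mathbf u_j)\mathbf x^\top\|=\sqrt2\,\beta\|\mathbf x\|$, the second claim follows from the Cauchy–Schwarz inequality. $\square$
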